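# A pathwise proof of super efficiency for bandits with precedence relations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider Markovian arms arranged in groups that must be visited in a fixed order. The super efficiency theorem of Chan, Fuh and Hu (2006) asserts that, when the bad set is empty, their strategy attains the regret benchmark and loses only $o(\log N)$ in the optimal group. We show that the statement as printed is false, already for a two-point parameter space. We then obtain all its conclusions, with no added assumption on the model, for an amended form of the strategy. The proof rests on one inequality: the logarithm of the test statistic differs from the accumulated information by at most a small multiple of the sample size plus one integrable random variable. Both regret bounds follow by counting observations, without Wald's equation or a general lower bound theorem.

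## 1. Introduction

Let $\mathcal U=J_1+\cdots+J_I$ arms be divided into $I$ groups, and write $a=ij$ for arm $j$ of group $i$. The arms carry independent Markov chains $X_{a0},X_{a1},\ldots$, and each pull advances the chosen chain by one step. The transition kernel $P_a^\theta$ has density $p_a(x,y;\theta)$ with respect to a $\sigma$-finite measure $Q$, where $\theta\in\Theta$ is unknown. The initial densities $\nu_a(\cdot;\theta)$ have a common support, on which their ratios are uniformly bounded. A strategy makes $N$ pulls and may never return to an earlier group.

Let $\mu_a(\theta)$ be the mean of the reward function $g$ under the stationary law $\pi_a^\theta$, and put $\Delta_a(\theta)=\max_{a'}\mu_{a'}(\theta)-\mu_a(\theta)$. If arm $a$ is pulled $T_N(a)$ times, the regret is

$$(1.1)\qquad R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_N(a).$$

A strategy is *uniformly good* if $R_N(\theta)=o(N^\alpha)$ for every $\alpha>0$ and every $\theta$.

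Chan, Fuh and Hu [3] extended the theory of Lai and Robbins [7] to this model, using the bad sets of Agrawal, Teneketzis and Anantharam [1]. Empty bad sets are the subject of their super efficiency theorem [2, Theorem 2]. Its proof, the only one we know, refers to [3] for the accuracy of the estimator, the expected length of the tests and the limit of the regret. Behind these stand a general regret lower bound and a Wald equation for Markov random walks [2, Section 6]. We replace all of this by the inequality in Lemma 1.

The printed theorem cannot be proved as it stands: Examples 1 and 2 satisfy its hypotheses and violate its conclusions, for different reasons. Our Theorem 1 keeps the assumptions on the model and the conclusions, and amends the strategy in three places. Uniform goodness, assumed in [2], becomes a conclusion. Corollary 1 states what the same proof gives for the unamended strategy.

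Several ideas have earlier sources. Lai [6] bounded expected sample sizes through quick convergence of log likelihood ratios, and Fuh and Zhang [4] studied quick convergence of Markov random walks. Lemma 1 is a result of this kind, made uniform by the covering argument of Wald [11]. Lattimore and Munos [8] examined the difficulty caused by nearly tied arms. For i.i.d. arms without precedence relations, Ramdas [10] discusses ties, uses slowly growing null hypotheses and gives a Baire category obstruction. Our amendment (a) and Example 3 are counterparts of the last two devices.

Section 2 lists the assumptions. Section 3 describes the strategy and proves the theorem from two lemmas, which are established in Section 4. The examples are in the Appendix.

## 2. The assumptions and bad sets

Put $\xi_a(x,y;\theta,\lambda)=\log[p_a(x,y;\theta)/p_a(x,y;\lambda)]$ and

$$I_a(\theta,\lambda)=\iint\xi_a(x,y;\theta,\lambda)\,P_a^\theta(x,dy)\,\pi_a^\theta(dx)\ge0 .$$

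Let $\Theta_i$ be the set of parameters for which $i$ is the first group containing an optimal arm. Let $\Theta_{ij}=\{\lambda\in\Theta_i:\Delta_{ij}(\lambda)=0\}$, and for $\lambda\in\Theta_i$ let $J(\lambda)=\{j:\lambda\in\Theta_{ij}\}$. The open ball in $\Theta$ with center $\lambda$ and radius $r$ is $N_r(\lambda)$.

### 2.1. The assumptions

We work under the conditions of [2]. The set $\Theta\subset\mathbf R^d$ is compact, and the sets, measures, functions and constants introduced in A3 and A4 are common to all parameters.

**A1.** Each $\mu_a$ is continuous. Each group is, for some parameter, the only one containing an optimal arm.

**A2.** $\sum_jI_{1j}(\theta,\lambda)>0$ for $\lambda\ne\theta$. If $\theta\in\Theta_\ell$ and $i<\ell$, then $\inf_{\lambda\in\Theta_{ij}}I_{ij}(\theta,\lambda)>0$ for every $j$.

**A3.** Chain $a$ is irreducible and aperiodic, and from every state it visits a set $G_a$ infinitely often. For some $\alpha_a>0$ and some probability measure $\varphi_a$, we have $P_a^\theta(x,\cdot)\ge\alpha_a\varphi_a$ for $x\in G_a$.

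**A4.** There are $0<\bar b<1$, $b>0$ and functions $V_a\ge1$ with $P_a^\theta V_a\le(1-\bar b)V_a+b\mathbf 1_{G_a}$. Moreover $|g|/V_a$ is bounded, and $V_a$ is bounded on $G_a$ and integrable under each initial law.

**A5.** For some $r>0$ and all $\theta,\lambda$, there is $C_{\theta,\lambda}<\infty$ such that

$$\int\sup_{\lambda'\in N_r(\lambda)}\xi_a^2(x,y;\theta,\lambda')\,P_a^\theta(x,dy)\le C_{\theta,\lambda}V_a(x)\quad\text{for all }x.$$

Also $\xi_a(x,y;\lambda,\lambda')\to0$ as $\lambda'\to\lambda$, for all $x,y,\lambda$.

From now on the true parameter $\theta\in\Theta_\ell$ is fixed, and constants may depend on it. We abbreviate $P_\theta,E_\theta,\Delta_a(\theta),I_a(\theta,\lambda)$ to $P,E,\Delta_a,I_a(\lambda)$. An arm is *inferior* if it lies in one of the first $\ell$ groups and $\Delta_a>0$. Let $\Delta_*$ be the smallest positive $\Delta_a$, or $1$ if there is none.

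The functions $I_a(\cdot)$ are continuous (Lemma 1). Consequently there is $c>0$ with

$$(2.1)\qquad\begin{aligned}I_{kj}(\lambda)&\ge c&&(k<\ell,\ \lambda\in\Theta_{kj}),\\ I_{\ell j}(\lambda)+I_{\ell j^*}(\lambda)&\ge c&&(j\notin J(\theta),\ j^*\in J(\theta),\ \lambda\in\Theta_{\ell j}).\end{aligned}$$

The first line is A2. For the second, $I_a(\lambda)=0$ makes $\pi_a^\theta$ invariant for $P_a^\lambda$, so that $\mu_a(\lambda)=\mu_a(\theta)$. The sum therefore has no zero on the compact set $\{\mu_{\ell j}\ge\mu_{\ell j^*}\}$, which contains $\Theta_{\ell j}$.

### 2.2. Bad sets

The bad set of $\theta$ is

$$B_\ell(\theta)=\{\lambda\in\Theta_\ell:\ J(\lambda)\cap J(\theta)=\emptyset,\ I_{\ell j}(\theta,\lambda)=0\text{ for all }j\in J(\theta)\}.$$

For a nonnegative vector $\mathbf n$ indexed by the arms, write $|\mathbf n|=\sum_an_a$ and

$$K_k(\mathbf n,\lambda)=\sum_{i\le k}\sum_jn_{ij}I_{ij}(\lambda).$$

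When $B_\ell(\theta)=\emptyset$, the regret benchmark of [2] is

$$(2.2)\qquad z(\theta,\ell)=\min\Big\{\sum_{i<\ell}\sum_j\Delta_{ij}z_{ij}:\ \mathbf z\ge0,\ K_k(\mathbf z,\lambda)\ge1\text{ for all }k<\ell,\ \lambda\in\Theta_k\Big\}.$$

For $\theta'\in\Theta_k$ and $\eta\ge0$, let $\Gamma_\eta(\theta')$ be the set of $\lambda\in\Theta$ such that $\Delta_a(\lambda)\ge\eta$ for every arm $a$ before group $k$ and every $a=kj$ with $j\in J(\theta')$. Thus $\Gamma_0(\theta')=\Theta$. With $\inf\emptyset=\infty$, define

$$(2.3)\qquad\Lambda_\eta=\Gamma_\eta(\theta)\cap\bigcup_{j\notin J(\theta)}\Theta_{\ell j},\qquad s(\eta)=\inf_{\lambda\in\Lambda_\eta}\sum_{j\in J(\theta)}I_{\ell j}(\lambda).$$

The function $s$ is nondecreasing. For $\eta>0$, the set $\Lambda_\eta=\Gamma_\eta(\theta)\cap\{\lambda:\min_j\Delta_{\ell j}(\lambda)=0\}$ is compact, and its points satisfy $J(\lambda)\cap J(\theta)=\emptyset$. Hence

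$$(2.4)\qquad B_\ell(\theta)=\emptyset\ \Longrightarrow\ s(\eta)>0\text{ for every }\eta>0 .$$

The argument in [2] needs $s(0)>0$, which an empty bad set does not guarantee.

## 3. Super efficiency

Let $n_0,n_1\to\infty$ be integers with $n_1=o(n_0)$ and $n_0=o(\log N)$, and let $\delta=\delta_N>0$. The strategy of [2] runs as follows until $N$ pulls have been made. All selections are understood to be measurable.

1. *Estimation.* Pull each arm of group 1 $n_0$ times, and let $\hat\theta$ maximize the product of the observed transition densities. Put $D=N_{\delta/2}(\hat\theta)$ and $\hat\ell=\min\{i:D\cap\Theta_i\ne\emptyset\}$. Let $H$ be the set of maximizers of $|J(\cdot)|$ on $D\cap\Theta_{\hat\ell}$, choose $\tilde\theta\in H$, and call the arms $\hat\ell j$, $j\in J(\tilde\theta)$, *favored*. Put
$$\hat B=\bigcup_{\theta'\in H}B_{\hat\ell}(\theta'),\qquad\hat I_a(\lambda)=I_a(\tilde\theta,\lambda).$$
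Among vectors $\mathbf z\ge0$ supported on the unfavored arms of the first $\hat\ell$ groups, let $\hat{\mathbf z}$ minimize $\sum_a\Delta_a(\tilde\theta)z_a$ subject to
$$\sum_{i\le k}\sum_jz_{ij}\hat I_{ij}(\lambda)\ge1\quad\text{for }k<\hat\ell,\ \lambda\in\Theta_k,\text{ and for }k=\hat\ell,\ \lambda\in\hat B .$$
Take $\hat{\mathbf z}=0$ if this is infeasible. Set $k=1$.

2. *Experimentation.* Pull each arm $kj$ $\lfloor\hat z_{kj}\log N\rfloor$ times.

3. *Testing.* Sample group $k$ in rounds. A round has $n_1$ pulls of each surviving favored arm and one pull of every other surviving arm. After each round, with $\mathbf n$ the current sample sizes, reject every $\lambda\in\Theta_k$ for which
$$U_k(\mathbf n;\lambda):=\frac{\int L_k(\mathbf n;\lambda')\,dF_k(\lambda')}{L_k(\mathbf n;\lambda)}\ge N .$$
Here $L_k$ is the likelihood of the data from the first $k$ groups, initial states included, and $F_k$ is a probability measure of full support on $\bigcup_{i\ge k}\Theta_i$. Drop arm $kj$ once every point of its *test set* $\Theta_{kj}$ has been rejected.

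4. *Advancing.* When no arm survives, increase $k$ and return to step 2. After group $I$, give any remaining pulls to an arm of that group that is best under $\hat\theta$.

Our amendments are these.

(a) *Tolerance.* For a number $\eta=\eta_N\ge0$, intersect $\hat B$ and the test sets of the unfavored arms of group $\hat\ell$ with $\Gamma_\eta(\tilde\theta)$.

(b) *Time limit.* After $\lceil n_1\log N\rceil$ pulls in all, cease experimentation for good. Every round begun later is *balanced*: it has one pull of each surviving arm.

(c) *Lower envelope.* Use $\hat I_a(\lambda)=\inf_{\theta'\in D}I_a(\theta',\lambda)$.

Amendments (a) and (b) answer Examples 1 and 2. Amendment (c) avoids continuity of $I_a$ in its first argument, which [2] invokes but does not list among its assumptions.

**Theorem 1.** *Assume* A1–A5, *let $\theta\in\Theta_\ell$, and use the amended strategy.*

(i) *There is a sequence $\delta_N\downarrow0$ such that*

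$$(3.1)\qquad P\{\|\hat\theta-\theta\|\ge\delta_N/2\}=o(n_1^{-1}).$$

(ii) *For any $\delta_N>0$ and $\eta_N\to0$, $R_N(\theta)=O(n_1\log N)$. In particular, the strategy is uniformly good.*

(iii) *Let $B_\ell(\theta)=\emptyset$ and let $\delta_N\to0$ satisfy* (3.1). *There is a sequence $\eta_N^*\downarrow0$ such that, whenever $\eta_N^*\le\eta_N\to0$,*

$$(3.2)\qquad P\{\hat B=\emptyset\}\to1,\qquad\sum_{j\notin J(\theta)}ET_N(\ell j)=o(\log N),\qquad\frac{R_N(\theta)}{\log N}\to z(\theta,\ell).$$

*If $s(0)>0$, one may take $\eta_N^*=0$.*

Relations (3.1) and (3.2) give (4.8)–(4.11) of [2]. On two points we have followed the proof in [2] rather than its notation: the sum in (3.2) omits the optimal arms, and the favored arms are determined by $\tilde\theta$ rather than $\hat\theta$.

As in [2], the tuning is chosen after $\theta$. Since slower sequences also work, one strategy serves any given countable set of parameters. Example 3 shows that in general no strategy serves all of them.

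We use two lemmas, neither of which involves the strategy. Put

$$Z(\mathbf n;\lambda)=\sum_a\sum_{t=1}^{n_a}\xi_a(X_{a(t-1)},X_{at};\theta,\lambda).$$

**Lemma 1.** *Each $I_a(\cdot)$ is continuous. For every $\varepsilon>0$ there is a random variable $W_\varepsilon\ge0$ with $EW_\varepsilon<\infty$ such that, almost surely,*

$$(3.3)\qquad|\log U_k(\mathbf n;\lambda)-K_k(\mathbf n,\lambda)|\le\varepsilon|\mathbf n|+W_\varepsilon$$

*for all $k\le\ell$, all $\lambda\in\Theta$ and all $\mathbf n$ supported on the first $k$ groups. The same bound holds with $Z$ in place of $\log U_k$.*

**Lemma 2.** *As $\theta'\to\theta$, $I_a(\theta',\lambda)\ge I_a(\lambda)-o(1)$ uniformly in $\lambda\in\Theta$.*

*Proof of Theorem 1.* (i) Fix $r>0$. By A2 and compactness, there is $h>0$ with $\sum_jI_{1j}(\lambda)\ge h$ for $\|\lambda-\theta\|\ge r$. At the end of step 1, $Z(\mathbf n;\hat\theta)\le0$. By Lemma 1 with $\varepsilon=h/(2J_1)$, the event $\|\hat\theta-\theta\|\ge r$ therefore forces $W_\varepsilon\ge hn_0/2$. This has probability $O(n_0^{-1})=o(n_1^{-1})$. Letting $r$ decrease slowly enough gives (3.1).

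(ii) Suppose $\eta\le\Delta_*$. Along the sampling path, $U_\ell(\cdot\,;\theta)$ is a mixture of likelihood ratios, hence a nonnegative supermartingale with mean at most one. By the maximal inequality, the event $A$ that $\theta$ is never rejected has $P(A^c)\le1/N$.

Some optimal arm $\ell j^*$ has $\theta$ in its test set. This is clear unless (a) applies to every optimal arm of group $\ell$. In that case $\hat\ell=\ell$ and all favored arms are inferior, so $\theta\in\Gamma_\eta(\tilde\theta)$. On $A$, the arm $\ell j^*$ is never dropped and no later group is entered.

Work on $A$, and let $\sigma\le N$ be the time of the last inferior pull, or $0$ if there is none. Suppose that $r+1\ge2$ balanced rounds of group $k$ have begun by time $\sigma$. Then some inferior arm $kj$ survived the test after the $r$th, so $U_k(\mathbf n;\lambda)<N$ at that time for some $\lambda\in\Theta_{kj}$. Arm $kj$ had been pulled at least $r$ times, and so had $\ell j^*$ if $k=\ell$. By (2.1) and (3.3),

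$$cr\le K_k(\mathbf n,\lambda)\le\log N+\varepsilon\sigma+W_\varepsilon .$$

For large $N$, at most $\lceil n_1\log N\rceil+\mathcal Un_1$ pulls lie outside balanced rounds. Thus

$$\sigma\le\lceil n_1\log N\rceil+\mathcal Un_1+\mathcal U\{1+(\log N+\varepsilon\sigma+W_\varepsilon)/c\}.$$

Taking $\varepsilon=c/(2\mathcal U)$ gives $\sigma\le C(n_1\log N+W_\varepsilon)$ on $A$. Let $S$ count all pulls of arms with $\Delta_a>0$. Then $S\le\sigma$ on $A$, and $E[S;A^c]\le1$. Hence, for every event $\mathcal E$,

$$(3.4)\qquad E[S;\mathcal E]\le C'\{P(\mathcal E)\,n_1\log N+1\}.$$

This proves (ii).

(iii) Fix $\eta_0\in[0,\Delta_*]$ with $s(\eta_0)>0$, and decrease $c$ so that $c\le s(\eta_0)$. We prove (3.2) uniformly over $\eta\in[\eta_0,\Delta_*]$. This suffices: by (2.4) we may let $\eta_0$ decrease slowly to zero with $N$, and if $s(0)>0$ we may take $\eta_0=0$. Fix $\gamma\in(0,1)$ and let $N$ be large.

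*The estimates.* Suppose $\|\hat\theta-\theta\|<\delta/2$, so that $\theta\in D\subset N_\delta(\theta)$. By A1, no arm with $\Delta_a>0$ is optimal anywhere in $D$. Hence $\hat\ell=\ell$, and $J(\theta')=J(\theta)$ for all $\theta'\in H$. A point $\lambda\in\hat B$ would lie in $\Lambda_\eta$ and satisfy $\sum_{j\in J(\theta)}I_{\ell j}(\theta',\lambda)=0$ for some $\theta'\in D$. Lemma 2 and $s(\eta)\ge c$ exclude this. So $\hat B=\emptyset$, which proves the first assertion and also gives $\hat z_{\ell j}=0$ for all $j$.

Since $\theta\in D$, Lemma 2 yields

$$(3.5)\qquad\sup_\lambda|\hat I_a(\lambda)-I_a(\lambda)|\to0 .$$

By (2.1), the vector with entry $2/c$ for every arm before group $\ell$ is then feasible in step 1. The costs $\Delta_a(\tilde\theta)$ of these arms tend to $\Delta_a>0$. So a minimizer exists, and $|\hat{\mathbf z}|\le C_1$ for a constant $C_1$ independent of $\gamma$. By (3.5) again, $1+\gamma$ times a minimizer of (2.2) is feasible in step 1. Therefore

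$$(3.6)\qquad K_k(\hat{\mathbf z},\lambda)\ge1-\gamma\quad(k<\ell,\ \lambda\in\Theta_k),\qquad\sum_a\Delta_a\hat z_a\le(1+\gamma)z(\theta,\ell)+\gamma .$$

*The good event.* Put $M=C_1+3\mathcal U/c+1$, $\varepsilon=\gamma/(M+1)$ and

$$\Omega_N=A\cap\{\|\hat\theta-\theta\|<\delta/2\}\cap\{W_\varepsilon\le\varepsilon\log N\}.$$

By (3.1) and Markov's inequality, $P(\Omega_N^c)=o(n_1^{-1})$. So (3.4) gives $E[S;\Omega_N^c]=o(\log N)$, and it remains to count pulls on $\Omega_N$. There (3.3) reads

$$(3.7)\qquad|\log U_k(\mathbf n;\lambda)-K_k(\mathbf n,\lambda)|\le\gamma\log N\quad\text{whenever }|\mathbf n|\le M\log N .$$

*The upper bound.* Let $r_k=\lceil3\gamma c^{-1}\log N\rceil$ for $k<\ell$, and $r_\ell=\lceil2(cn_1)^{-1}\log N\rceil$. Estimation, experimentation and $r_k$ rounds in each group $k\le\ell$ together take at most

$$J_1n_0+C_1\log N+\mathcal U(3c^{-1}\log N+n_1)\le M\log N$$

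pulls. This is below both the time limit and the horizon.

We claim, successively for $k=1,\ldots,\ell$, that no inferior arm $kj$ survives round $r_k$. Suppose it takes part in that round, and let $\lambda$ be in its test set. If $k<\ell$, then at the end of the round (3.6) and (2.1) give

$$K_k(\mathbf n,\lambda)\ge(1-\gamma)\log N-O(1)+cr_k\ge(1+\gamma)\log N,$$

where the $O(1)$ comes from rounding and is uniform in $\lambda$. If $k=\ell$, then $\lambda\in\Lambda_\eta$. The optimal arms of group $\ell$ are all favored and all survive on $A$, so (2.3) gives $K_\ell(\mathbf n,\lambda)\ge cn_1r_\ell\ge2\log N$. In both cases $\lambda$ is rejected, by (3.7). This proves the claim.

On $\Omega_N$, every inferior arm therefore satisfies

$$(3.8)\qquad T_N(a)\le\{\hat z_a+3\gamma/c+o(1)\}\log N .$$

Take expectations, use $\hat z_{\ell j}=0$ and (3.6), and let $\gamma\downarrow0$. We obtain the second assertion of (3.2), together with $\limsup R_N(\theta)/\log N\le z(\theta,\ell)$.

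*The lower bound.* On $\Omega_N$, each group $k<\ell$ is left by time $M\log N$, so every $\lambda\in\Theta_k$ has been rejected by then. By (3.7), $K_k(T_N,\lambda)\ge(1-\gamma)\log N$. Thus $T_N/\{(1-\gamma)\log N\}$ satisfies the constraints of (2.2), and

$$(3.9)\qquad\sum_a\Delta_aT_N(a)\ge(1-\gamma)z(\theta,\ell)\log N\quad\text{on }\Omega_N .$$

Since $P(\Omega_N)\to1$ and $\gamma$ is arbitrary, the proof is complete. □

**Corollary 1.** *In the setting of Theorem* 1(iii), *suppose that $s(0)>0$ and that each $I_a$ is jointly continuous. Then the unamended strategy satisfies $P\{\hat B=\emptyset\}\to1$ and, in probability,*

$$\sum_{j\notin J(\theta)}\frac{T_N(\ell j)}{\log N}\to0,\qquad\sum_a\frac{\Delta_aT_N(a)}{\log N}\to z(\theta,\ell).$$

*All of* (3.2) *holds if amendment* (b) *alone is made, and with no amendment if $\Theta$ is finite.*

*Proof.* The choice $\eta=0$ removes (a), and uniform continuity gives (3.5) without (c). Amendment (b) was needed only for (3.4), so (3.8) and (3.9) hold without it.

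If $\Theta$ is finite, then $\hat{\mathbf z}$ is bounded and $F_k(\{\theta\})>0$ for $k\le\ell$. Hence $\log U_k\ge Z-O(1)$. By Lemma 1, an arm with $I_a(\lambda)>0$ contributes to $Z$ at least $n_aI_a(\lambda)/2$ minus an integrable variable. So does an arm with $I_a(\lambda)=0$, since its contribution ever falls below $-x$ with probability at most $e^{-x}$. Thus $\log U_k\ge K_k/2-W$ with $W\ge0$ integrable. The count in (ii), applied to all rounds, now gives $\sigma\le Cn_1(\log N+W)$ on $A$. This again yields $E[S;\Omega_N^c]=o(\log N)$. □

## 4. Likelihood ratios for Markovian rewards

We first consider one arm and omit its label. Following Nummelin [9], whenever $X_{t-1}\in G$ we draw $X_t$ from $\varphi$ with probability $\alpha$, and from the residual law otherwise. Let $\kappa_1<\kappa_2<\cdots$ be the times of the draws from $\varphi$, and put $\kappa_0=0$. The chain killed at $\kappa_1$ has kernel $R(x,\cdot)=P^\theta(x,\cdot)-\alpha\mathbf 1_G(x)\varphi$. For $\tilde V=V+b/\alpha$, A4 gives

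$$(4.1)\qquad R\tilde V\le\tilde V-\bar bV\le\rho\tilde V,\qquad\rho=1-\frac{\bar b}{1+b/\alpha}<1 .$$

Also $\varphi\tilde V<\infty$, because $\alpha\varphi V\le P^\theta V(x)$ for $x\in G$. Iterating $\pi^\theta=\pi^\theta R+\alpha\pi^\theta(G)\varphi$, and using $R^t1\to0$, we get

$$(4.2)\qquad\pi^\theta=\frac{\sum_{t\ge0}\varphi R^t}{\sum_{t\ge0}\varphi R^t1}.$$

We use the following classical fact of Kiefer and Wolfowitz [5]: a random walk whose i.i.d. steps have negative mean and finite variance has an integrable supremum.

**Lemma 3.** *Suppose that $\int f^2(x,y)P^\theta(x,dy)\le CV(x)$ and that $f$ has negative stationary mean. Then $\sup_{n\ge0}\sum_{t=1}^nf(X_{t-1},X_t)$ is integrable.*

*Proof.* Let $Y_i$ and $A_i$ be the sums of $f(X_{t-1},X_t)$ and of its absolute value over $\kappa_i<t\le\kappa_{i+1}$. For any initial law $\nu$ with $\nu\tilde V<\infty$, (4.1) gives

$$E_\nu[f^2(X_{t-1},X_t);\,\kappa_1\ge t]\le C\rho^{t-1}\nu\tilde V .$$

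By Minkowski's inequality, $A_0$ and $A_1$ are square integrable. By (4.2), $EY_1=-2\beta$ for some $\beta>0$. For $\kappa_m\le n<\kappa_{m+1}$ with $m\ge1$,

$$\sum_{t=1}^nf(X_{t-1},X_t)\le A_0+\sum_{i=1}^{m-1}(Y_i+\beta)+\{A_m-(m-1)\beta\}^+,$$

and for $n<\kappa_1$ the bound $A_0$ suffices.

The pairs $(Y_i,A_i)$, $i\ge1$, are identically distributed and one-dependent. Separating odd and even $i$ splits the middle term into two random walks of the kind above, so its supremum is integrable. The supremum of the last term has mean at most

$$\sum_{m\ge0}E(A_1-m\beta)^+\le EA_1+EA_1^2/(2\beta).\qquad□$$

*Proof of Lemma 1.* Fix an arm and a point $\lambda_0$, and put $w(x,y)=\sup_{\lambda\in N_r(\lambda_0)}|\xi(x,y;\lambda_0,\lambda)|$. By A5, $w$ satisfies the moment condition of Lemma 3 for small $r$, and $w\downarrow0$ as $r\downarrow0$. Since $\pi^\theta V<\infty$ by (4.1) and (4.2), its stationary mean $\bar w$ tends to zero. On the ball we have $|I(\lambda)-I(\lambda_0)|\le\bar w$, which proves continuity.

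Choose $r$ with $2\bar w<\varepsilon$. For every $\lambda$ in the ball,

$$\pm\{\xi(\cdot\,;\theta,\lambda)-I(\lambda)\}-\varepsilon\ \le\ \pm\{\xi(\cdot\,;\theta,\lambda_0)-I(\lambda_0)\}+w+\bar w-\varepsilon .$$

Lemma 3 applies to both functions on the right. Cover $\Theta$ by finitely many such balls, and add the resulting suprema over balls, signs and arms. This gives an integrable $W$ with $|Z-K_k|\le\varepsilon|\mathbf n|+W$.

Apart from a bounded term due to the initial densities,

$$\log U_k(\mathbf n;\lambda)-Z(\mathbf n;\lambda)=\log\int e^{-Z(\mathbf n;\lambda')}\,dF_k(\lambda').$$

Since $K_k\ge0$, the right side is at most $\varepsilon|\mathbf n|+W$. For a lower bound, restrict the integral to $\{\lambda':\max_aI_a(\lambda')<\varepsilon\}$. This neighborhood of $\theta$ has $F_k$-measure $q>0$, because $k\le\ell$. The right side is therefore at least $\log q-2\varepsilon|\mathbf n|-W$. Replacing $\varepsilon$ by $\varepsilon/3$ gives (3.3). □

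*Proof of Lemma 2.* Let $h(x;\theta',\lambda)$ be the Kullback–Leibler divergence of $P^{\theta'}(x,\cdot)$ from $P^\lambda(x,\cdot)$. It is the $Q$-integral of $u\log(u/v)-u+v\ge0$, where $u=p(x,y;\theta')$ and $v=p(x,y;\lambda)$. Formula (4.2), applied at $\theta'$, gives

$$I(\theta',\lambda)=\frac{\sum_t\varphi R_{\theta'}^t\,h(\cdot\,;\theta',\lambda)}{\sum_t\varphi R_{\theta'}^t1}.$$

By A5, the densities $p$ and $(p-\alpha\mathbf 1_G\,d\varphi/dQ)^+$ of $P^{\theta'}$ and $R_{\theta'}$ are continuous in the parameter. By Fatou's lemma, the numerator is lower semicontinuous in $(\theta',\lambda)$, and

$$\varphi R_{\theta'}^t1=1-\alpha\sum_{m<t}\varphi R_{\theta'}^m(G)$$

is upper semicontinuous in $\theta'$. The series in the denominator converges uniformly by (4.1). Hence $I$ is jointly lower semicontinuous.

If the lemma failed, compactness would give $\varepsilon>0$, $\theta_m\to\theta$ and $\lambda_m\to\lambda$ with $I(\theta_m,\lambda_m)\le I(\theta,\lambda_m)-\varepsilon$. The right side tends to $I(\theta,\lambda)-\varepsilon$, contradicting lower semicontinuity. □

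## 5. Appendix

In these examples each arm gives i.i.d. normal observations with unit variance and mean in $[-2,2]$. We take $g(x)=x$ and standard normal initial states. Conditions A1–A5 hold with $V(x)=1+x^2$, $G=[-4,4]$ and $\varphi$ uniform on $G$. Examples 1 and 2 concern the unamended strategy.

**Example 1 (a tie).** Take one group of two arms, parametrized by their means. Let $\Theta=\{\theta,\lambda\}$ with $\theta=(0,-1)$ and $\lambda=(0,0)$. The first arm is always optimal, so $B_1(\theta)=\emptyset$ and $z(\theta,1)=0$. The strategy is uniformly good by the bound on $\sigma$ in the proof of Corollary 1, which does not use $s(0)>0$.

The second arm is dropped only when $F_1(\{\lambda\})+F_1(\{\theta\})e^Z\ge N$, which requires $Z\ge\log N$. Here $Z$ is a sum of independent normal variables with mean $1/2$ and variance one, one for each pull of that arm. By the strong law, $\liminf R_N(\theta)/\log N\ge2$ for every choice of $\delta_N$. This contradicts (4.10) and (4.11) of [2].

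Assertion (4.8) of [2] fails at the same $\theta$ when $\Theta=[-1,0]^2$. Indeed $B_1(\theta)=\emptyset$, while $(u,0)\in B_1((u,v))$ whenever $v<u<0$.

**Example 2 (overlong experimentation).** Take two groups of one arm each, with means $\theta\in[-1,1]$ and $0$. All bad sets are empty, $s(0)=\infty$, and the information numbers are continuous. Let the true value be $-1$ and put $\varepsilon=e^{-n_0}$. Accuracy of $\hat\theta$ at radius $\delta$ requires $\delta\sqrt{n_0}\to\infty$, so $\varepsilon<\delta/2$ for large $N$.

When $\hat\theta\le-\delta/2$, step 1 permits the choice $\tilde\theta=\hat\theta+\delta/2-\varepsilon$. It gives $\hat z_{11}=2/\tilde\theta^2\le2\varepsilon^{-2}=N^{o(1)}$. The resulting strategy is uniformly good. At a nonnegative parameter, group 1 is left with probability at most $1/N$. At a negative one, Lemma 1 shows that it is left no later than the first test after $C(\log N+W)$ pulls, with $W$ integrable.

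However, $\hat\theta\in[-\delta/2-\varepsilon,-\delta/2]$ with probability at least $\varepsilon e^{-n_0/2}$, and then $\hat z_{11}\ge1/(2\varepsilon^2)$. Hence $R_N(-1)/\log N\ge e^{n_0/2}/3$ for large $N$, whereas $z(-1,2)=2$.

**Example 3 (no strategy serves every parameter).** Let $q_1,q_2,\ldots$ enumerate the rationals in $[0,1]$. Take one group of two arms with mean vector in the compact set

$$\Theta=\{(u,-1),\,(u,u):0\le u\le1\}\cup\{(q_m,q_m+1/m):m\ge1\}.$$

The bad set of $\theta_u=(u,-1)$ is empty exactly when $u$ is irrational. By [3, Lemma 1], every uniformly good strategy satisfies

$$\liminf I_{12}(\theta,\lambda)E_\theta T_N(12)/\log N\ge1\quad\text{for }\lambda\in B_1(\theta).$$

Thus $\liminf R_N(\theta_u)/\log N\ge2/9$ for rational $u$.

For each $N$, $R_N(\theta_u)$ is continuous in $u$. The sets $\bigcup_{N\ge m}\{u:R_N(\theta_u)>\frac19\log N\}$ are therefore open and dense in $[0,1]$. By Baire's theorem their intersection contains an irrational $u$. At this $\theta_u$ the bad set is empty, yet the regret is not $o(\log N)$. So the dependence of the tuning on $\theta$ in Theorem 1 cannot be removed under A1–A5.
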